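\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Krank}{Krank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{A Short Smoothed Analysis of Tensor Decompositions}
\author{Claude}
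\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decomposing a tensor is hard in the worst case. Bhaskara, Charikar, Moitra and
Vijayaraghavan showed that after a small Gaussian perturbation of the factors it
can be done in polynomial time, even with noise and with rank polynomial in the
dimension. The difficult step is to prove that a Khatri-Rao product of perturbed
matrices is well conditioned except with exponentially small probability.

We prove this from first principles in about a page. A dimension count removes
the unperturbed vectors from the problem, and one Gaussian integral, used once
per factor, handles what remains. We also give a short stability analysis of the
decomposition algorithm, so that the full theorem follows without any lemma from
the original paper.
\end{abstract}

\section{Introduction}

\subsection{Background}

Tensor decompositions are useful in statistics because they tend to be unique,
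so that the moments of a mixture model determine its components. The basic
algorithm is due to Jennrich (see \cite{Har}) and to Leurgans, Ross and Abel
\cite{LRA}. It finds the terms of $T=\sum_{i=1}^R u_i\ot v_i\ot w_i$ when the
$u_i$ are linearly independent, the $v_i$ are linearly independent, and no two
$w_i$ are parallel. For vectors in $\R^n$ this forces $R\le n$.

To reach larger ranks, one starts from a tensor of higher order and merges its
modes into three groups. The following notions describe the merged factors and
measure how independent they are.

\begin{definition}
For matrices $A,B$ with columns $A_1,\dots,A_R$ and $B_1,\dots,B_R$, the
\emph{Khatri-Rao product} $A\odot B$ has columns $A_i\ot B_i$.
\end{definition}

\begin{definition}
The \emph{robust Kruskal rank} $\Krank_\tau(A)$ is the largest $k$ such that any
$k$ columns of $A$ form a matrix with $\sigma_k\ge 1/\tau$. So if $A$ has $R$
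columns, $\Krank_\tau(A)=R$ means $\sigma_R(A)\ge1/\tau$.
\end{definition}

In the worst case, Kruskal ranks only add under Khatri-Rao products. Bhaskara,
Charikar, Moitra and Vijayaraghavan \cite{BCMV} proved that in a smoothed model
they multiply, and do so robustly. From this they obtained a stable algorithm
for ranks far above $n$. This paper gives a simpler proof of both results.

\subsection{Our Results}

We work in the model of \cite{BCMV}. A \emph{$\rho$-perturbation} of $x\in\R^n$
is $\wt x=x+\rho g$ with $g\sim N(0,I/n)$.
\begin{itemize}
\item The $n\times R$ matrices $A^{(1)},\dots,A^{(\ell)}$ are picked by an
adversary.
\item All of their columns are $\rho$-perturbed independently, which gives
$\wt A^{(1)},\dots,\wt A^{(\ell)}$.
\item The input is $\wt T+E$, where
$\wt T=\sum_{i=1}^R\wt A^{(1)}_i\ot\dots\ot\wt A^{(\ell)}_i$. The noise $E$ may
depend on $\wt T$.
\end{itemize}
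As in \cite{BCMV}, the order $\ell$ is a constant and $n$ is large in terms of
$\ell$, although our first theorem holds for all $n$ and $\ell$.

\begin{theorem}\label{thm:kr}
Let $0<\delta<1$, $\rho>0$ and $R\le(1-\delta)n^\ell$. For any $n\times R$
matrices $A^{(1)},\dots,A^{(\ell)}$,
\[
\sigma_R\big(\wt A^{(1)}\odot\dots\odot\wt A^{(\ell)}\big)\ \ge\
\Big(\frac\rho2\Big)^{\ell}\sqrt{\frac{\delta}{8R}}
\]
with probability at least $1-(\ell+1)R\,e^{-\delta n/(16\ell)}$.
\end{theorem}

For $\delta=1/2$ the lower bound is at least $(\rho/\sqrt{32n})^\ell$, which is
at least $(\rho/n)^\ell$ once $n\ge32$. So for $R\le n^\ell/2$ the product has
$\Krank_\tau=R$ with $\tau=(n/\rho)^\ell$, except with probability
$\exp(-\Omega_\ell(n))$. This contains \cite[Theorem 1.4]{BCMV}, where
$\tau=(n/\rho)^{3^\ell}$ and the failure probability is
$\exp(-Cn^{1/3^\ell})$. The algorithmic consequence is as follows.

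\begin{theorem}\label{thm:main}
Let $\ell\ge3$, $R\le n^{\lfloor(\ell-1)/2\rfloor}/2$ and $\rho,\eps\in(0,1]$.
Suppose that the columns of the $A^{(j)}$ have length at most $1$, and that the
entries of $E$ are at most $\eps(\rho/n)^{6\ell}$ in absolute value. Given
$\wt T+E$ and $R$, a randomized algorithm recovers every rank one term of
$\wt T$ to within $\eps$ in Frobenius norm. It takes time $n^{O(\ell)}$ and fails
with probability $\exp(-\Omega_\ell(n))$.\footnote{As in \cite{BCMV}, we use real
arithmetic and treat singular value and eigenvalue decompositions as polynomial
time primitives.}
\end{theorem}

Since $6\ell\le3^\ell$ for $\ell\ge3$, this contains the main theorem
\cite[Theorem 1.5]{BCMV}, which allows noise $\eps(\rho/n)^{3^\ell}$ and is
vacuous for $\ell\le2$. The learning applications in \cite{BCMV} use the two
theorems as black boxes, and we do not repeat them.

The original proof builds ordered $(\theta,\delta)$-orthogonal systems inside a
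subspace, and inducts over blocks of coordinates of rapidly decreasing sizes.
The simplest later proof that we know is by Anari et al.\ \cite{ADM}. They extend
Gaussian elimination to \emph{echelon trees}, construct such a tree by an
induction with an inner pigeonhole loop, and then collapse it level by level.
Their result already leads to parameters of the form in Theorem~\ref{thm:main};
see \cite[Theorem 4.1]{Vij}. It also covers discrete perturbations, and its
failure probability tends to zero with the threshold. We claim neither feature
here. Another proof, by hierarchical nets and Jacobians, appears in \cite{BEG}.

When all the $A^{(j)}$ are zero, Vershynin \cite{Ver} obtained a bound like
Theorem~\ref{thm:kr} from his concentration inequality for subgaussian tensors.
Concentration methods have been regarded as unable to treat smoothed instances
\cite[Section 1]{BEG}. Our main observation is that here the smoothed case
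reduces to the centered one by linear algebra.

\begin{remark}
The means can also be removed analytically, by applying Anderson's inequality
\cite{And} to one factor at a time, or by the rearrangement theorem of Hu and
Paouris \cite[Theorem 1.3]{HP}. Either one, combined with
\cite[Corollary 6.1]{Ver}, would give Theorem~\ref{thm:kr} up to constants,
though we have not seen this written down. Our contribution is a proof that
needs none of these results.
\end{remark}

\subsection{Our Approach}

Take $\ell=2$. As in \cite{BCMV,ADM}, it is enough to show that
$\wt x\ot\wt y$ has a large projection onto any fixed subspace $\calV$ of
dimension $n^2/2$. Those proofs search $\calV$ for a triangular system of test
tensors. We instead discard a small part of $\calV$. Viewing its elements as
matrices, keep only those $M$ with $x^TM=0$ and $My=0$. These are just $2n$
linear constraints, and for every matrix that survives,
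\[
(x+\rho g)^TM(y+\rho h)=\rho^2\,g^TMh .
\]
The adversary's vectors are gone. Projecting away the deterministic part is a
familiar device for tall perturbed matrices (see e.g.\ \cite[Lemma G.16]{GHK}).
It is affordable here because we look at one column at a time, and so lose only
one direction in each mode.

Now normalize $g$ and $h$. The squared projection of their product onto the
surviving subspace lies in $[0,1]$, has mean about $1/2$, and is a quadratic form
in each vector. Averaging over one vector preserves all three properties, so a
bound on the Laplace transform of a single quadratic form can simply be
iterated. Averaging a quadratic form one factor at a time is also Vershynin's
strategy \cite{Ver}. Because we work on spheres and need only the lower tail, we
can omit his maximal inequality and the Hanson-Wright estimate. The argument is
the same for every $\ell$, and Section~\ref{sec:kr} contains all of it.

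\section{Prior Algorithms}\label{sec:alg}

We recall the algorithm of \cite{Har,LRA} in a form that is convenient to
analyze, and deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:kr}.

Let $T=\sum_{i=1}^Ru_i\ot v_i\ot w_i\in\R^{N\times N\times p}$, and let $U,V,W$
have columns $u_i,v_i,w_i$. For $a\in\R^p$, a subscript $a$ denotes contraction
with $a$ in the third mode. Thus $T_a=UD_aV^T$ with $D_a=\diag(\ip{a,w_i})$. We
write $X^+$ for the pseudoinverse of a matrix and $\norm X$ for its spectral
norm. If $U$, $V$ and $D_b$ have rank $R$, then
\begin{equation}\label{eq:M}
M:=T_aT_b^+=U\Lambda U^+,\qquad \Lambda=\diag(\lambda_1,\dots,\lambda_R),\qquad
\lambda_i=\frac{\ip{a,w_i}}{\ip{b,w_i}} .
\end{equation}
If the $\lambda_i$ are distinct and nonzero, the spectral projector of $M$ at
$\lambda_i$ is $P_i=u_ie_i^TU^+$. It fixes $u_i$ and kills the other $u_j$.
Applying it to the first mode of $T$ therefore isolates one term:
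$P_iT=u_i\ot v_i\ot w_i$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm} \textsc{Decompose}.\quad
\textbf{Input:} $\wh T\in\R^{N\times N\times p}$ and $R$.
\begin{enumerate}\itemsep0pt
\item Draw independent $a,b\sim N(0,I_p)$.
\item Let $B$ be the rank $R$ truncated SVD of $\wh T_b$, and let
$\wh M=\wh T_aB^+$.
\item Find the spectral projectors $\wh P_1,\dots,\wh P_R$ of $\wh M$ at its $R$
eigenvalues of largest modulus. (If these are not real and simple, output $R$
zero tensors.)
\item Output $\wh P_1\wh T,\dots,\wh P_R\wh T$.
\end{enumerate}
\end{minipage}}
\end{center}

The method is known to be stable \cite{GVX,BCMV}. We need explicit exponents, so
we prove the following version in Appendix~\ref{app:stable}.

\begin{condition}\label{cond}
For some $\sigma,\omega\in(0,1]$:
\begin{enumerate}\itemsep0pt
\item all of the $u_i,v_i,w_i$ have length at most $1$;
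\item $\sigma_R(U)\ge\sigma$ and $\sigma_R(V)\ge\sigma$;
\item $\norm{w_i}\ge\omega$ for all $i$, and $\dist(w_i,\spn w_j)\ge\omega$ for
all $i\ne j$.
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:stable}
There is an absolute constant $C$ with the following property. Let $T$ satisfy
Condition~\ref{cond}, let $0<\eps\le1$, and let
$\norm E_F\le\eps\sigma^6\omega^3/(CR^8)$. Then with probability at least $3/4$,
\textsc{Decompose} on input $T+E$ returns the terms $u_i\ot v_i\ot w_i$ in some
order, each to within $\eps$ in Frobenius norm.
\end{theorem}

We also use the usual bounds on the length of $g\sim N(0,I/n)$. Markov's
inequality and the identity $\E e^{tn\norm g^2/2}=(1-t)^{-n/2}$, at $t=-3$ and
$t=3/4$, give
\begin{equation}\label{eq:chi}
\Pr[\norm g<1/2]\le e^{-n/4},\qquad \Pr[\norm g>2]\le e^{-n/4}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m=\lfloor(\ell-1)/2\rfloor$ and $s=\ell-2m$. Let $U$, $V$ and $W$ be the
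Khatri-Rao products of the first $m$, the next $m$ and the last $s$ of the
matrices $\wt A^{(j)}/3$. They are the factors of $3^{-\ell}\wt T$, viewed as a
tensor of order three. Apply \eqref{eq:chi} to every perturbation, and apply
Theorem~\ref{thm:kr} with $\delta=1/2$ to $U$, to $V$, and to every set of at
most two columns of $W$. Except with probability $\exp(-\Omega_\ell(n))$,
Condition~\ref{cond} then holds with $\sigma=\Omega_\ell(\rho^m/\sqrt R)$ and
$\omega=\Omega_\ell(\rho^s)$. Since $R\le n^{(\ell-1)/2}$,
\[
\frac{\sigma^6\omega^3}{R^8}=\Omega_\ell\big(\rho^{3\ell}n^{-11(\ell-1)/2}\big),
\qquad\text{while}\qquad
\norm E_F\le\eps\rho^{3\ell}n^{-11\ell/2}.
\]
For large $n$, the spare factor $n^{11/2}$ absorbs all constants, including the
scaling by $3^{-\ell}$. By Theorem~\ref{thm:stable}, a run of \textsc{Decompose}
finds all terms of $\wt T$ to within $\eps'=\eps/(3\ell+3)$ with probability at
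least $3/4$. Call such a run good.

We boost the probability by the standard majority argument \cite{NY}. Make $n$
independent runs. By Hoeffding's inequality, more than half are good except with
probability $e^{-n/8}$. Define the distance between two output lists as the
largest Frobenius distance between matched terms, minimized over matchings. It
obeys the triangle inequality and is computable by bipartite matching. Among
balls centered at an output that contain more than half of the outputs, take a
smallest one. Its radius is at most $2\eps'$ and it contains a good output, so
its center is within $3\eps'$ of the true list.

Finally, we round each tensor $S$ in this list to rank one. Let $Q_j$ project
mode $j$ onto the top left singular vector of the $n\times n^{\ell-1}$ flattening
of $S$ along that mode. This flattening is within $3\eps'$ of a rank one matrix,
so $\norm{S-Q_jS}_F\le3\eps'$. By telescoping, the product tensor
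$Q_1\cdots Q_\ell S$ is within $3\ell\eps'$ of $S$, and hence within $\eps$ of the
true term.
\end{proof}

\section{Perturbed Khatri-Rao Products Are Well Conditioned}\label{sec:kr}

Write $\Pi_\calV$ for the orthogonal projection onto a subspace $\calV$. We
derive Theorem~\ref{thm:kr} from a statement about a single column, which
sharpens \cite[Theorem 3.6]{BCMV}.

\begin{theorem}\label{thm:proj}
Let $\calV\subseteq(\R^n)^{\ot\ell}$ be a subspace of dimension at least
$\delta n^\ell$, where $\delta>0$. Let $\wt x_1,\dots,\wt x_\ell$ be independent
$\rho$-perturbations of arbitrary vectors $x_1,\dots,x_\ell\in\R^n$. Then
\[
\Pr\Big[\norm{\Pi_\calV(\wt x_1\ot\dots\ot\wt x_\ell)}
<(\rho/2)^\ell\sqrt{\delta/8}\Big]\ \le\ (\ell+1)\,e^{-\delta n/(16\ell)} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:kr}]
This is the usual leave-one-out argument \cite{RV,BCMV}. Let $K$ be the
Khatri-Rao product, and let $\calV_i$ be the orthogonal complement of its columns
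other than $K_i$. Then $\calV_i$ is independent of $K_i$ and has dimension at
least $\delta n^\ell$. By Theorem~\ref{thm:proj} and a union bound, with the
stated probability $\norm{\Pi_{\calV_i}K_i}\ge(\rho/2)^\ell\sqrt{\delta/8}$ for
all $i$. Any unit vector $c\in\R^R$ has a coordinate with $|c_i|\ge1/\sqrt R$, and
$\norm{Kc}\ge\norm{\Pi_{\calV_i}Kc}=|c_i|\,\norm{\Pi_{\calV_i}K_i}$.
\end{proof}

\subsection{Removing the Adversary (Proof of Theorem~\ref{thm:proj})}

We need one lemma, which is proved in the next subsection.

\begin{lemma}\label{lem:laplace}
Let $F(\theta_1,\dots,\theta_\ell)$ be a polynomial that is a quadratic form in
each $\theta_j\in\R^n$ separately, and that lies in $[0,1]$ whenever all the
$\theta_j$ are unit vectors. If the $\theta_j$ are independent uniformly random
unit vectors, then for every $k>0$,
\[
\E\exp\Big(-\frac{nF}{2k}\Big)\ \le\ \exp\Big(-\frac{n\,\E F}{2(k+\ell)}\Big).
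\]
\end{lemma}

We may assume $\delta n\ge2\ell$, since otherwise the probability bound in
Theorem~\ref{thm:proj} exceeds $1$. Define
\[
\calW=\calV\cap\big(x_1^\perp\ot\dots\ot x_\ell^\perp\big).
\]
The space in parentheses has codimension at most
$n^\ell-(n-1)^\ell\le\ell n^{\ell-1}\le\delta n^\ell/2$. Hence
$\dim\calW\ge\delta n^\ell/2$.

Write $\wt x_j=x_j+\rho g_j$ and $\theta_j=g_j/\norm{g_j}$, and let
$F=\norm{\Pi_\calW(\theta_1\ot\dots\ot\theta_\ell)}^2$. When we expand
$\wt x_1\ot\dots\ot\wt x_\ell$, every term that contains some $x_j$ is orthogonal
to $\calW$. As $\calW\subseteq\calV$, it follows that
\begin{equation}\label{eq:center}
\norm{\Pi_\calV(\wt x_1\ot\dots\ot\wt x_\ell)}
\ \ge\ \rho^\ell\,\norm{\Pi_\calW(g_1\ot\dots\ot g_\ell)}
\ =\ \rho^\ell\,\norm{g_1}\cdots\norm{g_\ell}\,\sqrt F .
\end{equation}
The function $F$ satisfies the hypotheses of Lemma~\ref{lem:laplace}. Since
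$\E\theta_j\theta_j^T=I/n$, its mean is $\E F=\dim\calW/n^\ell\ge\delta/2$.
Markov's inequality and the lemma with $k=\ell$ give
\[
\Pr[F<\delta/8]\ \le\ e^{\delta n/(16\ell)}\,\E e^{-nF/(2\ell)}
\ \le\ e^{\delta n/(16\ell)}\,e^{-\delta n/(8\ell)}\ =\ e^{-\delta n/(16\ell)} .
\]
By \eqref{eq:chi}, each of the $\ell$ events $\norm{g_j}<1/2$ also has
probability at most $e^{-\delta n/(16\ell)}$. Outside these $\ell+1$ events, the
right side of \eqref{eq:center} is at least $(\rho/2)^\ell\sqrt{\delta/8}$. \qed

\subsection{Averaging One Factor at a Time (Proof of Lemma~\ref{lem:laplace})}

First let $\ell=1$. Then $F(\theta)=\theta^TQ\theta$ for a symmetric matrix $Q$
whose eigenvalues $q_1,\dots,q_n$ lie in $[0,1]$ and sum to $n\E F$. Realize
$\theta$ as $g/\norm g$ with $g\sim N(0,I/n)$. Then $g^TQg=\norm g^2F(\theta)$,
where $\norm g^2$ has mean $1$ and is independent of $\theta$. By Jensen's
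inequality in the variable $\norm g^2$,
\[
\E e^{-nF/(2k)}\ \le\ \E e^{-n\,g^TQg/(2k)}
\ =\ \prod_{i=1}^n\Big(1+\frac{q_i}{k}\Big)^{-1/2}
\ \le\ \exp\Big(-\frac{n\,\E F}{2(k+1)}\Big).
\]
The equality is the Gaussian integral in an eigenbasis of $Q$. The last step
uses $\ln(1+q/k)\ge q/(k+q)\ge q/(k+1)$ for $q\in[0,1]$.

For $\ell>1$, let $G(\theta_1,\dots,\theta_{\ell-1})=\E_{\theta_\ell}F$. It again
satisfies the hypotheses of the lemma, and $\E G=\E F$. Apply the case $\ell=1$
to $\theta_\ell$ with the other vectors fixed, and then apply the induction
hypothesis to $G$ with $k+1$ in place of $k$:
\[
\E\exp\Big(-\frac{nF}{2k}\Big)\ \le\ \E\exp\Big(-\frac{nG}{2(k+1)}\Big)
\ \le\ \exp\Big(-\frac{n\,\E F}{2(k+\ell)}\Big).
\]
This proves the lemma, and with it Theorems~\ref{thm:proj} and~\ref{thm:kr}. \qed

\begin{remark}
The threshold in Theorem~\ref{thm:proj} does not depend on $n$, whereas
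\cite[Lemma 6]{ADM} gives one of order $(\rho/n)^\ell$. For fixed $\delta$ and
$\ell$ the order $\rho^\ell$ is optimal. Indeed, if
$\calV=x_1^\perp\ot\dots\ot x_\ell^\perp$, then by \eqref{eq:chi} the projection
is at most $(2\rho)^\ell$ with high probability.
\end{remark}

\begin{thebibliography}{99}\small\itemsep1pt

\bibitem{ADM} N.~Anari, C.~Daskalakis, W.~Maass, C.~H.~Papadimitriou, A.~Saberi
and S.~Vempala. Smoothed analysis of discrete tensor decomposition and assemblies
of neurons. \emph{NeurIPS}, 2018. arXiv:1810.11896.

\bibitem{And} T.~W.~Anderson. The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities.
\emph{Proc.\ Amer.\ Math.\ Soc.}\ 6, 1955.

\bibitem{BCMV} A.~Bhaskara, M.~Charikar, A.~Moitra and A.~Vijayaraghavan. Smoothed
analysis of tensor decompositions. \emph{STOC}, 2014. arXiv:1311.3651.

\bibitem{BEG} A.~Bhaskara, E.~Evert, A.~Guo, T.~Sinha, V.~Srinivas and
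A.~Vijayaraghavan. New tools for smoothed analysis: least singular value bounds
for random matrices with dependent entries. arXiv:2405.01517, revised version.

\bibitem{GHK} R.~Ge, Q.~Huang and S.~M.~Kakade. Learning mixtures of Gaussians in
high dimensions. \emph{STOC}, 2015. arXiv:1503.00424.

\bibitem{GVX} N.~Goyal, S.~Vempala and Y.~Xiao. Fourier PCA and robust tensor
decomposition. \emph{STOC}, 2014. arXiv:1306.5825.

\bibitem{Har} R.~A.~Harshman. Foundations of the PARAFAC procedure.
\emph{UCLA Working Papers in Phonetics} 16, 1970.

\bibitem{HP} X.~Hu and G.~Paouris. Small ball probabilities for simple random
tensors. arXiv:2403.20192.

\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer,
1966.

\bibitem{LRA} S.~E.~Leurgans, R.~T.~Ross and R.~B.~Abel. A decomposition for
three-way arrays. \emph{SIAM J.\ Matrix Anal.\ Appl.}\ 14, 1993.

\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin. \emph{Problem Complexity and Method
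Efficiency in Optimization}. Wiley, 1983.

\bibitem{RV} M.~Rudelson and R.~Vershynin. The Littlewood-Offord problem and
invertibility of random matrices. \emph{Adv.\ Math.}\ 218, 2008.

\bibitem{Ver} R.~Vershynin. Concentration inequalities for random tensors.
\emph{Bernoulli} 26, 2020. arXiv:1905.00802.

\bibitem{Vij} A.~Vijayaraghavan. Efficient tensor decomposition. Chapter 19 of
\emph{Beyond the Worst-Case Analysis of Algorithms}. arXiv:2007.15589.

\bibitem{Wed} P.-\AA.~Wedin. Perturbation theory for pseudo-inverses.
\emph{BIT} 13, 1973.

\end{thebibliography}

\appendix

\section{Stability of \textsc{Decompose} (Proof of Theorem~\ref{thm:stable})}
\label{app:stable}

As in \cite{GVX,BCMV}, we show that random contractions separate the eigenvalues,
and then apply perturbation theory. We use two classical facts.
\begin{itemize}
\item If $X$ and $Y$ are matrices of the same size and rank, then
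$\norm{X^+-Y^+}\le2\norm{X^+}\norm{Y^+}\norm{X-Y}$ \cite{Wed}.
\item If a circle avoids the spectrum of $X$ and encloses exactly one eigenvalue,
then the spectral projector at that eigenvalue is
$\frac1{2\pi\mathrm i}\oint(zI-X)^{-1}dz$ \cite{Kato}.
\end{itemize}
Put $\eta=\eps\sigma^6\omega^3/(CR^8)$ and $\wh T=T+E$. Constants hidden by
$O(\cdot)$ are absolute and do not depend on $C$, which we take to be large.
Condition~\ref{cond} gives $\norm T_F\le R$ and
$\norm U\norm{U^+}\le\kappa:=\sqrt R/\sigma$.

\subsubsection*{The random contractions}
Set $\lambda_0=0$ and $\gamma=\omega/(100R^{5/2})$. We claim that with probability
at least $3/4$:
\begin{enumerate}\itemsep0pt
\item[(a)] $\norm{E_a}\le10\eta$, $\norm{E_b}\le10\eta$ and $\norm{T_a}\le10R$;
\item[(b)] $\omega/(20R)\le|\ip{b,w_i}|\le10\sqrt R$ for all $i$;
\item[(c)] $|\lambda_i-\lambda_j|\ge\gamma$ for all $0\le j<i\le R$.
\end{enumerate}
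Every tensor $S$ has $\E\norm{S_a}_F^2=\norm S_F^2$, so by Markov's inequality (a)
fails with probability at most $0.03$. A Gaussian with standard deviation $s$ lies
in $[-t,t]$ with probability at most $t/s$. This and Chebyshev's inequality show
that (b) fails with probability at most $0.05+0.01$.

Now fix $b$ satisfying (b). For $j<i$ we have
$\lambda_i-\lambda_j=\ip{a,w_i-y}/\ip{b,w_i}$, where $y$ is a fixed multiple of
$w_j$ (and $y=0$ if $j=0$). By Condition~\ref{cond}, this is a Gaussian with
standard deviation at least $\omega/(10\sqrt R)$. There are at most $R^2$ pairs,
so (c) fails with probability at most $0.1$. The claim follows, and we assume
(a)--(c) from now on.

\subsubsection*{The matrix $\wh M$}
By (b), $T_b=UD_bV^T$ has rank $R$ and
$\sigma_R(T_b)\ge\beta:=\sigma^2\omega/(20R)$. Since $B$ is a best rank $R$
approximation to $\wh T_b$, we have
$\norm{B-T_b}\le2\norm{E_b}\le20\eta\le\beta/2$. So $B$ has rank $R$ and
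$\norm{B^+}\le2/\beta$. With $M$ as in \eqref{eq:M}, the first fact gives
\[
\Delta:=\norm{\wh M-M}\le\norm{E_a}\norm{B^+}+\norm{T_a}\norm{B^+-T_b^+}
\le\frac{20\eta}{\beta}+\frac{800R\eta}{\beta^2}
=O\Big(\frac{R^3\eta}{\sigma^4\omega^2}\Big).
\]

\subsubsection*{The spectral projectors}
Consider the open discs of radius $\gamma/3$ about $\lambda_0,\dots,\lambda_R$. By
(c), their closures are disjoint. For complex $z$ outside all of these discs,
\[
(zI-M)^{-1}=U(zI-\Lambda)^{-1}U^++z^{-1}(I-UU^+)
\]
has norm at most $L:=6\kappa/\gamma=600R^3/(\sigma\omega)$. Moreover
$L\Delta=O(R^6\eta/(\sigma^5\omega^3))$, so $L\Delta\le1/2$. Hence for such $z$ and
all $t\in[0,1]$, the matrix $zI-M-t(\wh M-M)$ has an inverse of norm at most $2L$.

Eigenvalues depend continuously on $t$, so each disc contains as many eigenvalues
of $\wh M$ as of $M$, counted with multiplicity. Thus for $i\ge1$ the disc about
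$\lambda_i$ contains exactly one. It is real, because $\wh M$ is real and the disc
is symmetric under conjugation. All other eigenvalues lie in the disc about $0$
and have smaller modulus. So \textsc{Decompose} selects one eigenvalue near each
of $\lambda_1,\dots,\lambda_R$, and we number its projectors accordingly.

Integrating $(zI-\wh M)^{-1}-(zI-M)^{-1}=(zI-\wh M)^{-1}(\wh M-M)(zI-M)^{-1}$
around the $i$th disc gives
\[
\norm{\wh P_i-P_i}\le\frac\gamma3\cdot2L^2\Delta=4\kappa L\Delta
=O\Big(\frac{R^{7}\eta}{\sigma^6\omega^3}\Big).
\]
Finally, $P_iT=u_i\ot v_i\ot w_i$ and $\norm{P_i}\le1/\sigma$, so
\[
\norm{\wh P_i\wh T-u_i\ot v_i\ot w_i}_F
\le\norm{\wh P_i-P_i}\,(R+\eta)+\frac\eta\sigma
=O\Big(\frac{R^{8}\eta}{\sigma^6\omega^3}\Big)=O(\eps/C).
\]
This is at most $\eps$ when $C$ is large enough. \qed

\end{document}
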